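# Sharp Asymptotics and Concentration of the Number of Local Minima for the Multidimensional Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristics for the Multidimensional Assignment Problem (MAP) commonly search the $p$-exchange neighborhood of a feasible solution. This paper studies the number $M_p$ of local minima for that neighborhood when the problem has $d\ge3$ dimensions, $n\ge3$ elements per dimension, and iid normal costs, with $p$ fixed. For fixed $n$ and $d\to\infty$, we find $E[M_p]$ up to a factor $1+o(1)$. For $n\to\infty$ and arbitrary $d$, we find it up to a factor $(1+o(1))^n$. The latter factor is reduced to $1+o(1)$ when $p=2$ and $\log d\le\log^2n$. We also prove that $M_p/E[M_p]\to1$ in mean square as $n+d\to\infty$, so that all these formulas describe typical instances. The results replace the bounds of Grundel, Krokhmal, Oliveira and Pardalos, which for $p=2$ and fixed $d$ differ by a factor $e^{\Theta(n^2)}$.

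**Keywords:** Multidimensional Assignment Problem, Normal Costs, Local Minima, Exchange Neighborhoods, Correlation Inequalities, Second Moment Method.

## 1 Introduction

The axial multidimensional assignment problem (MAP) asks for the cheapest way to split $d$ sets of size $n$ into $n$ tuples, each containing one element of every set. It arises in data association and target tracking, among other areas; see Pardalos and Pitsoulis (2000). In terms of permutations of $\{1,\dots,n\}$, it reads

$$
\min_{\pi_1,\dots,\pi_{d-1}}\ \sum_{i=1}^n c_{i,\pi_1(i),\dots,\pi_{d-1}(i)}, \tag{1}
$$

and it has $N=(n!)^{d-1}$ feasible solutions.

For $d\ge3$ the problem is NP-hard (Garey and Johnson, 1979), and local search is a standard ingredient of solution methods (Karapetyan and Gutin, 2011). The *$p$-exchange neighborhood* $\mathcal N_p$ of a solution consists of the solutions reached by permuting at most $p$ indices in one dimension. The neighborhood $\mathcal N_p^*$ requires exactly $p$ indices to move. We denote the corresponding numbers of local minima by $M_p$ and $M_p^*$.

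Our starting point is the theorem of Grundel, Krokhmal, Oliveira and Pardalos (2007) that, for iid normal costs and $n,d\ge3$,

$$
\frac{(n!)^{d-1}}{(d+1)^{n(n-1)/2}}\le E[M_2]\le\frac{2(n!)^{d-1}}{n(n-1)d+2}. \tag{2}
$$

They gave analogous bounds for $E[M_p^*]$. For fixed $d$, the lower bound in (2) tends to zero with $n$, while the upper bound is within a polynomial factor of $N$. Later work on MAP landscapes includes the structural and numerical study of Kammerdiner et al. (2021), but we know of no improvement of (2).

Related counts have been studied in other problems. Manthey and van Rhijn (2024) bounded the expected number of 2-optimal traveling salesman tours by $O(1.2098^n\sqrt{n!})$, for uniform weights and $n=2^k+1$. Bhamidi et al. (2017) analyzed the mean and fluctuations of the number of locally optimal submatrices of fixed size in a Gaussian matrix. Like Manthey and van Rhijn, we begin by conditioning on the costs of the solution being tested.

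In this paper we obtain matching bounds for iid normal costs. In particular, as $n\to\infty$, uniformly in $d\ge3$,

$$
E[M_2]=(n!)^{d-3/2}\left(\frac{1+o(1)}{d\sqrt{\pi\log(nd)}}\right)^{n/2}. \tag{3}
$$

For any fixed $p$ and $d$, the exponent of $n!$ becomes $d-2+1/p$, and we again find the logarithmic factor and the constant. Since a large expectation could be due to rare instances, we also show that $M_p$ itself is asymptotic to its mean.

Section 2 describes local minima by means of cycles and develops the tools we need. Section 3 treats fixed $n$ and large $d$. Section 4 treats large $n$, and sharpens (3) to an asymptotic equivalence when $\log d\le\log^2n$. Concentration is proved in Section 5, and Section 6 concludes.

## 2 Local minima and improving cycles in MAP

Throughout, $p\ge2$ is fixed, $n\ge\max(3,p)$, $d\ge3$, and the costs are iid normal. Implied constants may depend on $p$, and $\kappa$ denotes a positive constant that may change between occurrences. An increasing affine change of the costs preserves local minima, so we take the costs to be standard normal. Let $\gamma$, $\phi$ and $\Phi$ be the standard normal law, density and distribution function. Put $\bar\Phi=1-\Phi$ and $\psi=-\log\Phi$.

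Call $f\in\{1,\dots,n\}^d$ a *cell*, and call $w_f=-c_f$ its *gain*. Distances between cells are Hamming distances. A solution is a set $\sigma=\{\sigma_1,\dots,\sigma_n\}$ of cells at pairwise distance $d$, and we write $x_r=w_{\sigma_r}$. Let $A_\sigma$ be the event that $\sigma$ is a local minimum for $\mathcal N_p$. Its probability $P_p$ does not depend on $\sigma$, and $E[M_p]=NP_p$.

For $r\ne s$, the *arc* $(j;r,s)$ is the cell obtained from $\sigma_r$ by replacing its $j$-th index with that of $\sigma_s$. Since $d\ge3$, these $dn(n-1)$ cells are distinct and lie outside $\sigma$. A *$\sigma$-cycle* of length $\ell$ is a set of arcs

$$
C=\{(j;r_1,r_2),(j;r_2,r_3),\dots,(j;r_\ell,r_1)\}
$$

with distinct *vertices* $r_1,\dots,r_\ell$. We consider only lengths $2\le\ell\le p$. There are $d\,n(n-1)\cdots(n-\ell+1)/\ell$ cycles of length $\ell$. Write $w(C)=\sum_{f\in C}w_f$ and $x(C)=x_{r_1}+\dots+x_{r_\ell}$, and call $C$ *improving* if $w(C)>x(C)$.

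We repeatedly use the inequality of Harris (1960): two bounded functions of independent real random variables have nonnegative covariance if both are increasing or both are decreasing.

**Proposition 1** *The event $A_\sigma$ occurs if and only if no $\sigma$-cycle is improving. A local minimum for $\mathcal N_p^*$ has no improving cycle of length $p$. Moreover,*

$$
P_p\ge(nd)^{-n},\qquad P_p\ge E\exp\Big(-\sum_C\psi\big(x(C)/\sqrt{|C|}\big)\Big), \tag{4}
$$

*and the second inequality is an equality for $p=2$.*

**Proof:** A permutation splits into disjoint cycles, and their effects on the cost add up. This proves the first two statements.

If each $x_r$ exceeds the gains of all $d(n-1)$ arcs $(j;r,s)$, then no cycle is improving. These $n$ conditions are independent, and each has probability $1/(d(n-1)+1)$. This gives the first bound.

Given $x$, a cycle $C$ is not improving with probability $\Phi(x(C)/\sqrt{|C|})$, so Harris's inequality gives the second bound. For $p=2$ the cycles are pairwise disjoint, and the events are conditionally independent. □

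We also need a converse to Harris's inequality. The next proposition is in the spirit of Janson's inequality; see Riordan and Warnke (2015) for the version with general increasing events. Its proof replaces variables by independent copies one at a time, a device familiar from the inequality of van den Berg and Kesten (1985).

**Proposition 2** *Consider two finite families of increasing events in finitely many independent real variables $w_f$. Assign to each event a support, that is, a set of indices whose variables determine it. Let $A$ be the event that no member of the first family occurs, and let $D_f$ be the union of the members whose support contains $f$. Define $A'$ and $D'_f$ likewise for the second family. Then*

$$
P[A\cap A']\prod_f\big(1-P[D_f\cap D'_f]\big)\le P[A]\,P[A']. \tag{5}
$$

**Proof:** Let $\hat w$ be an independent copy of $w$. For a set $T$ of indices, let $w^T$ agree with $w$ on $T$ and with $\hat w$ elsewhere, and put $Z_T=P[w\in A,\ w^T\in A']$.

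Fix $f\notin T$ and condition on all variables except $w_f$ and $\hat w_f$. Let $\alpha$ and $\alpha'$ be the conditional probabilities of $w\notin D_f$ and $w^T\notin D'_f$. Let $\chi$ indicate that no event whose support omits $f$ occurs, the first family being evaluated at $w$ and the second at $w^T$. Decreasing subsets of the real line are nested, so

$$
Z_T=E[\chi\alpha\alpha'],\qquad Z_{T\cup\{f\}}=E[\chi\min(\alpha,\alpha')].
$$

Both $\chi\min(\alpha,\alpha')$ and $\max(\alpha,\alpha')$ are decreasing in the conditioned variables. Harris's inequality therefore gives $Z_T\ge Z_{T\cup\{f\}}\,E\max(\alpha,\alpha')$. Furthermore,

$$
1-E\max(\alpha,\alpha')=P[w\in D_f,\ w^{T\cup\{f\}}\in D'_f]\le P[D_f\cap D'_f],
$$

where the last step is Harris's inequality conditional on the variables indexed by $T\cup\{f\}$. Enlarging $T$ from the empty set to the full index set proves (5). □

Next we introduce the level near which the gains of a local minimum will lie. For $a>0$, put

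$$
u=\frac{\phi(a)}a,\qquad \beta_\ell=\frac{\phi(a\sqrt\ell)}{a\sqrt\ell},\qquad \lambda_\ell=dn^{\ell-1}\beta_\ell .
$$

Each $\lambda_\ell$ decreases strictly from $\infty$ to $0$ as $a$ increases. We define $a=a(n,d,p)$ by

$$
\lambda_2+\dots+\lambda_p=1. \tag{6}
$$

Since $\lambda_2\le1$ and some $\lambda_\ell$ is at least $1/p$, for large $nd$ we have

$$
(1-o(1))\log(nd)\le a^2\le2(1-1/p)\log(nd). \tag{7}
$$

Gains will be measured on the scale $y=e^{-a(x-a)}$, with $y_r$ corresponding to $x_r$. If $x$ has law $\gamma$, then $y$ has density

$$
u\exp\big(-\log^2y/(2a^2)\big),\qquad y>0. \tag{8}
$$

For a cycle of length $\ell$ we have $x(C)/\sqrt\ell=\theta-\theta^{-1}\log Y$, where $\theta=a\sqrt\ell$ and $Y$ is the product of the $y_r$ over its vertices. The following estimates thus apply with $\beta=\beta_\ell$.

**Proposition 3** *Let $\theta\ge2$, $Y>0$, $t=\theta-\theta^{-1}\log Y$ and $\beta=\phi(\theta)/\theta$.*

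*(a) One has $\bar\Phi(t)\le\psi(t)=O(\beta(Y+Y^2))$. If $\log Y\le\theta^2/2$, then $\psi(t)=O(\beta Y)$.*

*(b) If $|\log Y|\le\theta$, then both $\bar\Phi(t)$ and $\psi(t)$ equal $\beta Y\big(1+O((1+\log^2Y)/\theta^2)\big)$.*

**Proof:** If $\log Y\le\theta^2/2$, then $t\ge\theta/2\ge1$, and both functions equal $(1+O(t^{-2}))\phi(t)/t$. The claims in this range follow from $\phi(t)=\phi(\theta)Y\exp(-\log^2Y/(2\theta^2))$. If $\log Y>\theta^2/2$, then $\phi(\theta)Y\ge(2\pi)^{-1/2}$ and $\theta\psi(t)=O(\theta(1+t^2))=O(Y)$. Hence $\psi(t)=O(\beta Y^2)$. □

## 3 Expected number of local minima in MAP with fixed $n$

The answer for large $d$ involves the integral

$$
I_n=\int_{(0,\infty)^n}\exp\Big(-\sum_{r<s}y_ry_s\Big)\,dy .
$$

If $m$ is the largest coordinate and $t$ is the sum of the others, then $2\sum_{r<s}y_ry_s\ge t(t+m)$. Integrating over $m$ first shows that, for $n\ge3$,

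$$
I_n\le\frac{2n}{(n-2)!}\int_0^\infty t^{n-3}e^{-t^2/2}\,dt=n^{O(1)}(e/n)^{n/2}. \tag{9}
$$

**Theorem 1** *In an MAP with iid normal costs, fixed $n\ge3$ and $2\le p\le n$, as $d\to\infty$,*

$$
E[M_p]\sim\frac{I_n\,(n!)^{d-1}}{d^{\,n/2}(\pi\log d)^{n/4}}. \tag{10}
$$

**Proof:** Since $a\to\infty$, (6) gives $nd\beta_2\to1$, $d\beta_\ell\to0$ for $\ell\ge3$, and $a^2\sim\log d$. Apply Fatou's lemma to (4), using (8) and Proposition 3(b):

$$
\liminf u^{-n}P_p\ge\int_{(0,\infty)^n}\exp\Big(-\frac1n\sum_{r<s}y_ry_s\Big)dy=n^{n/2}I_n .
$$

As $nu^2=n\beta_2/(\sqrt\pi a)\sim1/(d\sqrt{\pi\log d})$, this is the required lower bound.

We prove the upper bound under the weaker assumption $\log n=o(\log d)$, which will be useful later. Define $t_0$ by $d\bar\Phi(\sqrt2t_0)=2n\log(nd)$. Then $t_0^2\sim\log d$, and

$$
R:=\inf_{t\ge t_0}\frac{\bar\Phi(\sqrt2t)}{\bar\Phi(t)^2}\sim\sqrt{\pi\log d}.
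$$

Consider the expression (4) for $P_2$. If $x_r+x_s<2t_0$ for some $r<s$, the integrand is at most $(nd)^{-2n}$. Otherwise, log-concavity of $\bar\Phi$ gives, for all $r<s$,

$$
\psi\Big(\frac{x_r+x_s}{\sqrt2}\Big)\ge R\,\bar\Phi\Big(\frac{x_r+x_s}2\Big)^2\ge R\,\bar\Phi(x_r)\bar\Phi(x_s).
$$

The variables $\bar\Phi(x_r)$ are independent and uniform on $(0,1)$, so $P_2\le(nd)^{-2n}+I_n(dR)^{-n/2}$. The first term is $o(P_2)$ by (4). Thus

$$
P_p\le P_2\le(1+o(1))\,I_n(dR)^{-n/2}, \tag{11}
$$

which completes the proof. □

**Remark 1.1** Taking the three pairwise products as new variables gives $I_3=\pi^{3/2}/2$. For comparison with (10), the bounds (2) locate the power of $d$ in $P_2$ only between $-\binom n2$ and $-1$.

## 4 Expected number of local minima in MAP with large $n$

In this section $n\to\infty$ and $d=d(n)\ge3$. Inequalities are asserted for sufficiently large $n$. We write $H(\nu|\mu)=\int\log(d\nu/d\mu)\,d\nu$ for relative entropy, and put

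$$
L=1-\sum_{\ell=2}^p\frac{\lambda_\ell}{\ell}\ \ge\ \frac12 .
$$

### 4.1 Neighborhoods of any fixed order

We start with the lower bound. Let $\nu_0$ be the law of $x$ under which $y$ is exponential with mean one. By (8), Proposition 3 and dominated convergence,

$$
H(\nu_0|\gamma)=-\log u-1+o(1),\qquad E_{\nu_0}\psi\big(x(C)/\sqrt{|C|}\big)\sim\beta_{|C|}, \tag{12}
$$

where the $x_r$ are independent with law $\nu_0$. Changing measure to $\nu_0$ in (4) and applying Jensen's inequality yields

$$
\log P_p\ge-nH(\nu_0|\gamma)-(1+o(1))\sum_C\beta_{|C|}\ge n\big(\log u+L-o(1)\big). \tag{13}
$$

To make this explicit, rewrite (6) as

$$
\sum_{\ell=2}^p\ell^{-1/2}\big(ne^{-a^2/2}\big)^\ell=\sqrt{2\pi}\,\frac{na}d .
$$

If $d/(n\sqrt{\log n})\to0$, the right side tends to infinity by (7), and so $\lambda_p\to1$. If $d/(n\sqrt{\log n})\to\infty$, it tends to zero, and so $\lambda_2\to1$. Whenever $\lambda_k\to1$, we have $ka^2\sim2\log(dn^{k-1})$. The identity $u^k=\sqrt k\,\beta_k(a\sqrt{2\pi})^{1-k}$ then gives

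$$
ue^L\sim\frac{\sqrt k}{d^{1/k}}\left(\frac e{n\sqrt{4\pi\log(dn^{k-1})}}\right)^{1-1/k}. \tag{14}
$$

We now prove the matching upper bound. If $\log d>\log^2n$, it follows from (9), (11), and (14) with $k=2$. By passing to subsequences, it remains to consider

$$
\log d\le\log^2n, \tag{15}
$$

which we assume for the rest of the derivations in Section 4. Then $a=O(\log n)$. Set

$$
K=a^3,\qquad b=a-\frac{\log K}a,\qquad \tilde x_r=\max(x_r,b).
$$

Thus $x_r\ge b$ is equivalent to $y_r\le K$. Note that $K=n^{o(1)}$. By (7), $e^{-\kappa K}$ is smaller than every fixed power of $u$ and of $1/(nd)$.

Let $B_C$ be the event $w(C)>\tilde x(C)$, and let $q_C=P[B_C\mid x]$. Let $\tilde A_\sigma$ be the event that no $B_C$ occurs. Then $A_\sigma\subseteq\tilde A_\sigma$, and the two events agree when $\min_rx_r\ge b$. Define

$$
z(x)=(1-1/a)\min(y,K)\,\mathbf 1\{y\ge1/K\},\qquad z_r=z(x_r).
$$

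The relative error in Proposition 3(b) is $o(1/a)$ when $|\log Y|\le p\log K$. Hence a cycle with vertices $r_1,\dots,r_\ell$ satisfies

$$
\beta_\ell\,z_{r_1}\cdots z_{r_\ell}\le q_C=O(K^p\beta_\ell). \tag{16}
$$

By (8), uniformly for $1/2\le s\le10$,

$$
E_\gamma e^{-sz}\le\frac uK+\frac u{s(1-1/a)}+e^{-sK/2}=(1+o(1))\frac us . \tag{17}
$$

Counting cycles and using (6), we also have, for every vertex $r$ and arc $f$,

$$
\sum_C\beta_{|C|}\le n,\qquad\sum_{C\text{ through }r}\beta_{|C|}\le1,\qquad\sum_{C\ni f}\beta_{|C|}\le\frac1{nd}. \tag{18}
$$

Call a cycle *heavy* if $w(C)>|C|b$. The event $B_C$ implies that $C$ is heavy. The next estimate says that heavy cycles rarely meet, even when they belong to different solutions.

**Proposition 4** *Assume (15). There is $\delta=\delta(p)\in(0,1/2)$ with the following property for large $n$. Let $\sigma$ and $\tau$ be solutions, possibly equal, and let $C$ be a $\sigma$-cycle of length $\ell$. The probability that $C$ is heavy and shares a cell with some heavy $\tau$-cycle $C'\not\subseteq C$ is at most $n^{-\delta}\beta_\ell$.*

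**Proof:** Put $\varepsilon=1/(4p^2)$ and $\rho=e^{-b^2/2}\le Ke^{-a^2/2}$. Then $\rho^\ell\le n^{o(1)}\beta_\ell$. Since $\lambda_p\le1$, also $\rho\le n^{-1+1/p+o(1)}$.

Fix $f\in C$. On the convex set $\{w(C)\ge\ell b,\ w_f\ge(1+\varepsilon)b\}$,

$$
\sum_{g\in C}w_g^2=\ell b^2+2b\sum_{g\in C}(w_g-b)+\sum_{g\in C}(w_g-b)^2\ge(\ell+\varepsilon^2)b^2 .
$$

This set therefore lies in a half-space of probability at most $\rho^{\ell+\varepsilon^2}$. Hence the probability that $C$ is heavy and has a gain above $(1+\varepsilon)b$ is at most $n^{-\varepsilon^2/2+o(1)}\beta_\ell$.

Now condition on the gains in $C$, and suppose that none exceeds $(1+\varepsilon)b$. Let $C'$ have $h\ge1$ cells in $C$ and $m\ge1$ cells outside it, so that $m\le p-1$. For $C'$ to be heavy, the latter gains must sum to more than $(m-p\varepsilon)b$. This has probability at most $\rho^{m-2p\varepsilon}$.

There are at most $2^p$ choices for $C\cap C'$. Each choice fixes the dimension of $C'$ and at least $h+1$ of its $h+m$ vertices, leaving $O(n^{m-1})$ possibilities. The conditional probability that some such $C'$ is heavy is thus at most

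$$
\sum_{m=1}^{p-1}O\big(n^{m-1}\rho^{m-2p\varepsilon}\big)\le\sum_{m=1}^{p-1}n^{-1+m/p+2p\varepsilon+o(1)}\le n^{-1/(2p)+o(1)} .
$$

Since $C$ is heavy with probability at most $\rho^\ell$, we may take $\delta=\varepsilon^2/3$. □

For a family $\mathcal F$ of $\sigma$-cycles, let $Q(\mathcal F)$ be the conditional probability, given $x$, that no $B_C$ with $C\in\mathcal F$ occurs.

**Proposition 5** *Assume (15). Uniformly in $x$ and in families $\mathcal F\subseteq\mathcal G$,*

$$
Q(\mathcal G)=Q(\mathcal F)\exp\Big(-\sum_{C\in\mathcal G\setminus\mathcal F}\big(q_C+O(n^{-\delta}\beta_{|C|})\big)\Big). \tag{19}
$$

**Proof:** It suffices to add one cycle $C$. Given $x$, apply Proposition 2 to the events indexed by $\mathcal F$ and by $\{C\}$, taking the cycles as supports. Only the arcs of $C$ contribute to the product in (5). Distinct $\sigma$-cycles are never nested, so Proposition 4 bounds each contribution. Together with Harris's inequality, this gives

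$$
1-q_C\le\frac{Q(\mathcal F\cup\{C\})}{Q(\mathcal F)}\le(1-q_C)\big(1-n^{-\delta}\beta_{|C|}\big)^{-p}.
$$

Take logarithms and use $q_C^2\le n^{-1+o(1)}\beta_{|C|}$, which follows from (16). □

Let $S=\sum_rz_r$. Since $0\le z_r\le K$, summing over one index at a time gives

$$
\sum_{r_1,\dots,r_\ell\text{ distinct}}z_{r_1}\cdots z_{r_\ell}\ge(S-pK)_+^\ell,\qquad 1\le\ell\le p. \tag{20}
$$

Put $s=(S-pK)_+/n$. By (16), (20), (6) and the inequality $s^\ell/\ell\ge1/\ell+s-1$,

$$
\sum_Cq_C\ge n\sum_\ell\lambda_\ell\frac{s^\ell}\ell\ge S-pK-nL .
$$

Now (19) with $\mathcal F=\emptyset$, followed by (18) and (17), yields

$$
P_p\le P[\tilde A_\sigma]\le e^{nL+o(n)}\big(E_\gamma e^{-z}\big)^n\le\big((1+o(1))\,ue^L\big)^n,
$$

which matches (13).

For $\mathcal N_p^*$, keep only the cycles of length $p$. The same computation bounds the probability of a local minimum by $e^{n\lambda_p(1-1/p)+o(n)}(E_\gamma e^{-\lambda_pz})^n$. When $\lambda_p\to1$ this again matches (13), which applies because $M_p^*\ge M_p$. We have arrived at the following result.

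**Theorem 2** *In an MAP with iid normal costs and fixed $p\ge2$, as $n\to\infty$, uniformly in $d\ge3$,*

$$
E[M_p]=(n!)^{d-1}\left((1+o(1))\,\frac{\phi(a)}a\,\exp\Big(1-\sum_{\ell=2}^p\frac{\lambda_\ell}\ell\Big)\right)^n,
$$

*where $a$ solves (6). In particular, (3) holds. If $d=o(n\sqrt{\log n})$, then both $E[M_p]$ and $E[M_p^*]$ have the form*

$$
(n!)^{d-2+1/p}\left(\frac{\sqrt p+o(1)}{d^{1/p}\,\big[4\pi\log(dn^{p-1})\big]^{(p-1)/(2p)}}\right)^n. \tag{21}
$$

*If $d/(n\sqrt{\log n})\to\infty$, then $E[M_p]$ is given by the right side of (3).*

**Remark 2.1** The leading order is also determined when $p$ grows. Since $P_p$ decreases in $p$ and is at least $(nd)^{-n}$, (21) implies that for fixed $d$, uniformly in $2\le p\le n$,

$$
\log E[M_p]=(d-2+1/p+o(1))\,n\log n .
$$

### 4.2 An asymptotic equivalence for 2-exchange neighborhoods

To reach relative error $o(1)$, we must show that the truncation at $b$ changes the probability only by a factor $1+o(1)$. We do this for every fixed $p$, since it is needed again in Section 5.

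Let $\tilde P^{(m)}$ be the probability that no $B_C$ occurs among the cycles with all vertices in $\{1,\dots,m\}$. Here $a$ and $b$ keep the values determined by $n$. Thus $\tilde P^{(0)}=1$ and $\tilde P^{(n)}=P[\tilde A_\sigma]$. Put $\omega=\bar\Phi(a+1)/2$. By (7), $\omega\ge(nd)^{-1+1/(2p)}$.

**Proposition 6** *Assume (15). For large $n$, one has $\tilde P^{(m)}\ge\omega\tilde P^{(m-1)}$ for all $1\le m\le n$. Moreover,*

$$
\tilde P^{(n)}\sim P_p\sim P\big[A_\sigma,\ \min_rx_r\ge b\big]. \tag{22}
$$

**Proof:** If $x_m\ge a+1$, then $y_m\le e^{-a}$. Proposition 3(a) gives $q_C=O(K^pe^{-a}\beta_{|C|})=o(\beta_{|C|})$ for each cycle through $m$. By (18) and (19), adding such cycles multiplies $Q$ by $1-o(1)$. Since $x_m$ is independent of $x_1,\dots,x_{m-1}$, the first claim follows.

For (22), it suffices by symmetry to prove $nP[\tilde A_\sigma,\ x_n<b]=o(\tilde P^{(n)})$. Let $S'=z_1+\dots+z_{n-1}$. By Markov's inequality and (17),

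$$
P[S'<n/10]\le e^n\big((1+o(1))u/10\big)^{n-1}\le2^{-n}u^{n-1}.
$$

This is $o(\tilde P^{(n)}/n)$, because $\tilde P^{(n)}\ge u^n$ by (13) and $1/u=e^{O(\log^2n)}$.

If $S'\ge n/10$ and $x_n<b$, then $z_n\ge K/2$. Using (16), and (20) for the first $n-1$ vertices, we get

$$
\sum_{C\text{ through }n}q_C\ge z_n\sum_\ell d\beta_\ell(S'-pK)^{\ell-1}\ge\kappa K .
$$

By (18) and (19), this case contributes at most $2e^{-\kappa K}\tilde P^{(n-1)}\le2e^{-\kappa K}\tilde P^{(n)}/\omega=o(\tilde P^{(n)}/n)$. □

Now let $p=2$, so that $nd\beta_2=1$. For $t>0$, define

$$
\Psi(t)=\sup_\nu\left\{-H(\nu|\gamma)-\frac t2\iint\psi\Big(\frac{x+x'}{\sqrt2}\Big)\,d\nu(x)\,d\nu(x')\right\}, \tag{23}
$$

where $\nu$ ranges over probability measures on $\mathbb R$. With $W(x,x')=nd\,\psi((x+x')/\sqrt2)$, Proposition 1 states that

$$
P_2=E\exp\Big(-\frac1n\sum_{r<s}W(x_r,x_s)\Big).
$$

We change measure to a maximizer of (23), as in the Laplace method of Bolthausen (1986). Our kernel is unbounded and depends on $n$, so we prove the required estimates directly.

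**The maximizer.** Take $t=nd$. The functional in (23) is weakly upper semicontinuous, and the sublevel sets of $H(\cdot|\gamma)$ are compact, so a maximizer $\nu$ exists. It has finite entropy and hence a finite second moment. Since $W(x,x')=O(nd(1+x^2+x'^2))$, the quantities

$$
V(x)=\int W(x,x')\,d\nu(x'),\qquad v=\int V\,d\nu,\qquad Z=E_\gamma e^{-V}
$$

are finite. Let $\nu_1=Z^{-1}e^{-V}\gamma$. By convexity of entropy, replacing $\nu$ with $(1-\varepsilon)\nu+\varepsilon\nu_1$ increases the functional by at least $\varepsilon H(\nu|\nu_1)-O(\varepsilon^2)$ as $\varepsilon\to0$ with $n,d$ fixed. Hence $\nu=\nu_1$, and $\Psi(nd)=\log Z+v/2$.

Put $m=\int z\,d\nu$ and $\gamma_1=e^{-z}\gamma/E_\gamma e^{-z}$. By (16), $W(x,x')\ge z(x)z(x')$, so $V\ge mz$ and $v\ge m^2$. We have the identity

$$
\Psi(nd)=\log E_\gamma e^{-z}+\tfrac12-H(\nu|\gamma_1)-\tfrac12(m-1)^2-\tfrac12(v-m^2).
$$

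Testing (23) with $\nu_0$ and using (12) gives $\Psi(nd)\ge\log u+\frac12-o(1)$. Comparison with (17) shows that $m\to1$, $v\to1$ and $Z\sim u$. Consequently,

$$
\frac{d\nu}{d\gamma}\le(1+o(1))\,u^{-1}e^{-mz}.
$$

For $x<b$, this density is at most $e^{-K/3}$. Let $\nu'$ be $\nu$ conditioned on $x\ge b$. By (8), the density of $y$ under $\nu'$ is at most $2e^{-y/2}$, and its pointwise upper limit is at most $e^{-y}$. Having total mass one, it converges to $e^{-y}$ in $L^1$, and all moments converge.

**Change of measure.** Define $V'$ and $v'$ from $\nu'$ as $V$ and $v$ were defined from $\nu$. The kernel $W$ decreases in each argument and satisfies the quadratic bound above. Therefore $\nu(x<b)$, $|v-v'|$ and $\sup_{x\ge b}|V(x)-V'(x)|$ are all $O(nd\,e^{-K/3})=o(1/n)$. By (22),

$$
P_2\sim e^{n\Psi(nd)}\,E_{\nu'}\exp\Big(\sum_rV'(x_r)-\frac{nv'}2-\frac1n\sum_{r<s}W(x_r,x_s)\Big).
$$

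From here on the $x_r$ are independent with law $\nu'$. Let $\zeta=n^{-1/2}\sum_r(\delta_{x_r}-\nu')$, where $\delta_x$ is the point mass at $x$. Split $W=W_1+W_2$, with $W_1(x,x')=nd\,\bar\Phi((x+x')/\sqrt2)$. The preceding formula becomes

$$
P_2\sim e^{n\Psi(nd)}\,E\,e^{(X_0-X_1-X_2)/2}, \tag{24}
$$

where

$$
X_0=\frac1n\sum_rW(x_r,x_r),\qquad X_j=\iint W_j\,d\zeta\,d\zeta\quad(j=1,2).
$$

We find the limit of each term and check that $e^{X_0}$, $e^{-X_1}$ and $e^{-X_2}$ have bounded moments of every fixed order.

**The terms $X_0$ and $X_2$.** By Proposition 3, $W(x,x)=O(y^2)$ for $x\ge b$, and $W(x,x)\to y^2$ for fixed $y$. Its mean therefore tends to $2$ and its variance is bounded, so $X_0\to2$ in probability. As $W(x,x)=O(K^2)=o(n)$, for fixed $s>0$ we also have

$$
Ee^{sX_0}\le\big(1+2sE[W(x_1,x_1)]/n\big)^n=O(1).
$$

On $[b,\infty)^2$ we have $0\le W_2\le nd\,\bar\Phi(\sqrt2b)^2=O(K^4/n)$. Thus $EX_2=O(K^4/n)$, and changing one $x_r$ changes $X_2$ by $O(K^4/n)$. The bounded differences inequality (McDiarmid, 1989) gives $\log Ee^{s(X_2-EX_2)}=O(s^2K^8/n)$ for all real $s$. Hence $X_2\to0$ in probability, with bounded exponential moments.

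**The term $X_1$.** Integration by parts gives $\int e^{st}\bar\Phi(t)\,dt=e^{s^2/2}/s$ for $\operatorname{Re}s>0$. Fourier inversion on the line $\operatorname{Re}s=\theta:=a\sqrt2$ yields

$$
W_1(x,x')=\int\frac{(yy')^{1+i\xi/\theta}}{1+i\xi/\theta}\,d\gamma(\xi).
$$

Regard $g_y(\xi)=y^{1+i\xi/\theta}-y$ as an element of $L^2(\gamma)$, and put $T=\int y\,d\zeta$ and $\Delta=\int g_y\,d\zeta$. Then

$$
X_1=\int\frac{(T+\Delta(\xi))^2}{1+i\xi/\theta}\,d\gamma(\xi),\qquad |X_1-\mu T^2|\le2|T|\,\|\Delta\|+\|\Delta\|^2, \tag{25}
$$

where $\mu=\int(1+\xi^2/\theta^2)^{-1}d\gamma(\xi)\to1$. By Lyapunov's theorem, $T$ converges in law to a standard normal variable $G$.

With $\varepsilon_n=(\log K)/a\to0$, we have $\|g_y\|\le y|\log y|/\theta\le\varepsilon_n(1+y)$ for $y\le K$. We use the Bernstein inequality in a separable Hilbert space (Pinelis, 1994): if independent centered vectors $U_r$ satisfy $\sum_rE\|U_r\|^k\le\frac12k!B^2\Gamma^{k-2}$ for all $k\ge2$, then

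$$
P\Big[\Big\|\sum_rU_r\Big\|>t\Big]\le2\exp\Big(-\frac{t^2}{2(B^2+\Gamma t)}\Big).
$$

Since $y$ has density at most $2e^{-y/2}$, this applies to $U_r=(g_{y_r}-Eg_{y_r})/\varepsilon_n$ with $B^2=O(n)$ and $\Gamma=O(1)$. Thus

$$
P[\|\Delta\|>\varepsilon_ns]\le2e^{-\kappa s^2},\qquad0\le s\le6\sqrt n .
$$

In particular, $X_1$ converges in law to $G^2$.

We also have the deterministic bound $\|\Delta\|\le\varepsilon_n(T+5\sqrt n)$. If $T>\sqrt n$, then $\|\Delta\|\le6\varepsilon_nT$, and (25) gives $X_1\ge0$. If $T\le\sqrt n$, then $\|\Delta\|\le6\varepsilon_n\sqrt n$, and (25) with $\mu\ge1/2$ gives $X_1\ge-3\|\Delta\|^2$. Hence

$$
P[X_1<-3\varepsilon_n^2s^2]\le2e^{-\kappa s^2}\qquad\text{for all }s\ge0,
$$

which bounds every fixed moment of $e^{-X_1}$ for large $n$.

By Hölder's inequality, the integrand in (24) is uniformly integrable. Its expectation therefore tends to $E\,e^{1-G^2/2}=e/\sqrt2$. This establishes the next theorem.

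**Theorem 3** *In an MAP with iid normal costs, as $n\to\infty$ with $d\ge3$ and $\log d\le\log^2n$,*

$$
E[M_2]\sim\frac e{\sqrt2}\,(n!)^{d-1}\,e^{n\Psi(nd)},
$$

*where $\Psi$ is the function of one variable defined in (23).*

## 5 Number of local minima in a typical instance

The estimates of Section 4 also control the dependence between two solutions.

**Theorem 4** *Fix $p\ge2$. In an MAP with iid normal costs, $n\ge\max(3,p)$ and $d\ge3$,*

$$
\frac{\operatorname{Var}[M_p]}{E[M_p]^2}\longrightarrow0\qquad\text{as }n+d\to\infty .
$$

*Consequently, the formulas for $E[M_p]$ in Theorems 1–3 hold in probability for $M_p$ itself, in their respective ranges.*

**Proof:** Every sequence with $n+d\to\infty$ has a subsequence along which either $\log n=o(\log d)$, or $n\to\infty$ and (15) holds. It suffices to treat these two cases.

Suppose first that $\log n=o(\log d)$. The events $A_\sigma$ and $A_\tau$ are independent unless $\tau$ contains a cell within distance two of $\sigma$. There are at most $n(nd)^2$ such cells, and each belongs to a fraction $n^{1-d}$ of all solutions. By (4),

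$$
\frac{\operatorname{Var}[M_p]}{E[M_p]^2}\le\frac{d^2n^{4-d}}{P_p}\le d^2n^{4-d}(nd)^n\to0,
$$

because $n\log(nd)=o(d)$.

Now let $n\to\infty$ under (15). By symmetry, take $\sigma$ to be the diagonal solution, $\sigma_r=(r,\dots,r)$. For any solution $\tau$, put $k=|\sigma\cap\tau|$ and $\tau'=\tau\setminus\sigma$. Let $J$ be the number of cells of $\tau'$ whose first three indices are not all distinct. We will show that, uniformly in $\tau$,

$$
P[A_\sigma\cap A_\tau]\le\big(\tilde P^{(n)}\big)^2\,\omega^{-k}e^{\eta(J+1)},\qquad\eta=O(n^{-\delta}). \tag{26}
$$

*Discarding exceptional cycles.* Let $\mathcal G$ consist of all $\sigma$-cycles, and let $\mathcal G'$ consist of the $\tau$-cycles whose vertices all correspond to cells of $\tau'$. Form $\mathcal F$ from $\mathcal G$ by deleting the cycles that have an arc in $\tau$. Form $\mathcal F'$ from $\mathcal G'$ by deleting the cycles that have an arc in $\sigma$, and those that also belong to $\mathcal G$ as sets of cells.

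A cell of $\tau'$ at distance one from a cell of $\sigma$ is counted by $J$, and that cell of $\sigma$ is unique. There are thus at most $J$ such pairs. Since an arc lies in at most $n^{\ell-2}$ cycles of length $\ell$, at most $2Jn^{\ell-2}$ cycles of that length are deleted for having an arc in $\sigma\cup\tau$.

Consider next a common cycle $C\in\mathcal G\cap\mathcal G'$ of length $\ell$, with vertex set $U$ as a $\sigma$-cycle. In every coordinate, its cells use exactly the indices in $U$. The same is then true of the $\ell$ cells of $\tau'$ that it replaces. Join two indices whenever they occur in a common cell of $\tau'$. Then $U$ is a union of components of the resulting graph, and each of these has at least two elements, since $\tau'$ has no diagonal cell.

For $\ell\ge3$, this leaves $O(n^{\lfloor\ell/2\rfloor})=O(n^{\ell-2})$ choices of $U$. For $\ell=2$, the set $U$ is determined by either of the two replaced cells, and these cells are counted by $J$. Each $U$ carries $d(\ell-1)!$ cycles.

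Altogether, $O(d(J+1)n^{\ell-2})$ cycles of length $\ell$ are deleted. Write $Q'$ for the analogue of $Q$ for $\tau$. By (16), (19) and $dn^{\ell-1}\beta_\ell\le1$,

$$
Q(\mathcal F)\,Q'(\mathcal F')\le Q(\mathcal G)\,Q'(\mathcal G')\exp\big(O((J+1)K^p/n)\big). \tag{27}
$$

*Separating the remaining cycles.* Condition on the gains in $\sigma\cup\tau$. None of these cells is an arc of a remaining cycle. Apply Proposition 2 to the truncated events indexed by $\mathcal F$ and $\mathcal F'$. The right side of (5) is then $Q(\mathcal F)Q'(\mathcal F')$.

Only arcs used by both families contribute to the product in (5). Such an arc is at distance one from a cell of $\sigma$ and from a cell of $\tau'$. Two cells at distance one have fewer than $n$ common neighbors, and two cells at distance two have two. Each cell of $\tau'$ is at distance two from at most $d/(d-2)\le3$ diagonal cells. Hence at most $n(J+6)$ arcs contribute.

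For such an arc $f$, the event $D_f\cap D'_f$ requires heavy cycles $C\in\mathcal F$ and $C'\in\mathcal F'$ through $f$. Their existence does not depend on the conditioned gains. The two cycles are distinct, so at least one is not contained in the other. Proposition 4, used with $\sigma$ and $\tau$ in either order, and (18) bound the probability by $2n^{-\delta}/(nd)$. Therefore

$$
P[A_\sigma\cap A_\tau]\le\exp\big(O((J+1)n^{-\delta})\big)\,E\big[Q(\mathcal F)Q'(\mathcal F')\big].
$$

Now apply (27). The quantities $Q(\mathcal G)$ and $Q'(\mathcal G')$ depend on the gains in the disjoint sets $\sigma$ and $\tau'$, so they are independent. Their means are $\tilde P^{(n)}$ and $\tilde P^{(n-k)}$, and Proposition 6 gives $\tilde P^{(n-k)}\le\omega^{-k}\tilde P^{(n)}$. This proves (26).

*Summing over $\tau$.* Once the $k$ common cells are chosen, $\tau'$ is a solution of a subproblem of size $n-k$. We bound the sum over $\tau'$ by the sum over all $((n-k)!)^{d-1}$ solutions of that subproblem.

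For a uniformly chosen solution, $J\le F_{12}+F_{13}+F_{23}$, where $F_{ij}$ counts the cells with equal $i$-th and $j$-th indices. Each $F_{ij}$ is distributed as the number of fixed points of a uniform permutation. For $s\ge1$, therefore,

$$
Es^{F_{ij}}=\sum_{h=0}^{n-k}\frac{(s-1)^h}{h!}\le e^{s-1}.
$$

Hölder's inequality gives $Ee^{\eta J}\le\exp(e^{3\eta}-1)=1+o(1)$, uniformly in $k$. Using (26), (22) and $n!/(n-k)!\ge(n/e)^k$, we obtain

$$
\frac{E[M_p^2]}{E[M_p]^2}\le(1+o(1))\sum_{k=0}^n\binom nk\left(\frac{(n-k)!}{n!}\right)^{d-1}\omega^{-k}\le(1+o(1))\exp\left(\frac{(e/n)^{d-2}}\omega\right).
$$

Finally, $\omega^{-1}\le dn^{1-1/(2p)}$, and $d(e/n)^{d-2}\le3e/n$ for $d\ge3$ and $n\ge6$. The last exponent is thus $O(n^{-1/(2p)})$, which proves the variance estimate. The statement in probability follows from Chebyshev's inequality. □

**Remark 4.1** The proof also locates the cost of most local minima. Let the costs be standard normal, and let $n\to\infty$ under (15). By (22), the expected number of local minima with total gain below $nb$ is $o(E[M_p])$. By (13), the expected number of solutions with total gain above $n(a+1)$ is at most $Ne^{-n(a+1)^2/2}=o(E[M_p])$. Markov's inequality and Theorem 4 show that, with probability tending to one, all but a vanishing fraction of the local minima have cost $-(1+o(1))na$. For fixed $d$ this is

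$$
-(1+o(1))\,n\sqrt{2(1-1/p)\log n},
$$

whose leading term does not depend on $d$.

## 6 Conclusions

For the MAP with iid normal costs and a fixed neighborhood order $p$, the number of local minima is asymptotic in probability to its mean, however the problem size grows. We determined the mean up to a factor $1+o(1)$ for fixed $n$, and for $p=2$ when $n\to\infty$ with $\log d\le\log^2n$. For $n\to\infty$ and arbitrary $d\ge3$, we determined its $n$-th root asymptotically.

The effect of enlarging the neighborhood depends on the number of dimensions. For fixed $d$, a fraction $(n!)^{-1+1/p+o(1)}$ of the solutions are local minima. When $d$ is much larger than $n\sqrt{\log n}$, passing from 2-exchanges to $p$-exchanges changes the count only by a factor $e^{o(n)}$. Non-normal costs, concentration for growing $p$, and an asymptotic equivalence for $p\ge3$ with $n\to\infty$ are left open.

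## References

- van den Berg, J. and Kesten, H. (1985) “Inequalities with applications to percolation and reliability,” *Journal of Applied Probability*, **22**, 556–569.
- Bhamidi, S., Dey, P. S., and Nobel, A. B. (2017) “Energy landscape for large average submatrix detection problems in Gaussian random matrices,” *Probability Theory and Related Fields*, **168**, 919–983.
- Bolthausen, E. (1986) “Laplace approximations for sums of independent random vectors,” *Probability Theory and Related Fields*, **72**, 305–318.
- Garey, M. R. and Johnson, D. S. (1979) *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W. H. Freeman.
- Grundel, D. A., Krokhmal, P. A., Oliveira, C. A. S., and Pardalos, P. M. (2007) “On the number of local minima for the multidimensional assignment problem,” *Journal of Combinatorial Optimization*, **13**, 1–18.
- Harris, T. E. (1960) “A lower bound for the critical probability in a certain percolation process,” *Proceedings of the Cambridge Philosophical Society*, **56**, 13–20.
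- Kammerdiner, A., Semenov, A., and Pasiliao, E. L. (2021) “Landscape properties of the very large-scale and the variable neighborhood search metaheuristics for the multidimensional assignment problem,” arXiv:2112.11849.
- Karapetyan, D. and Gutin, G. (2011) “Local search heuristics for the multidimensional assignment problem,” *Journal of Heuristics*, **17** (3), 201–249.
- Manthey, B. and van Rhijn, J. (2024) “Counting locally optimal tours in the TSP,” arXiv:2410.18650.
- McDiarmid, C. (1989) “On the method of bounded differences,” in: *Surveys in Combinatorics*, 148–188, Cambridge University Press.
- Pardalos, P. M. and Pitsoulis, L. (Eds.) (2000) *Nonlinear Assignment Problems: Algorithms and Applications*, Kluwer Academic Publishers.
- Pinelis, I. (1994) “Optimum bounds for the distributions of martingales in Banach spaces,” *Annals of Probability*, **22**, 1679–1706.
- Riordan, O. and Warnke, L. (2015) “The Janson inequalities for general up-sets,” *Random Structures & Algorithms*, **46**, 391–395.
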